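\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Ergodic and stationary quadratic control]{Necessary and Sufficient Conditions for the Equivalence of Ergodic and Stationary Quadratic Control with Stationary Random Coefficients}
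\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic quadratic control of an affine equation with state and control dependent noise, bounded stationary random coefficients and a nonnegative state weight. The stationary disturbance consists of a drift and an additive noise, and it may use one Brownian motion that is independent of the coefficients. No stabilizability, coercivity or detectability is assumed. We prove that either the ergodic cost is infinite for a residual set of bounded disturbances, or, for every bounded disturbance, the vanishing discount limit exists and is the value of a stationary problem modulo the unobservable states. The ergodic cost is attained by a stationary control and a stationary, possibly nonintegrable, state for every bounded disturbance if and only if three conditions hold: the limit of the Riccati solutions is integrable, the optimal cost of a drift is bounded by its $L^2$ norm with an integrable stationary weight, and the unobservable dynamics has a negative top Lyapunov exponent.
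\end{abstract}
\maketitle

\section{Introduction}

This paper determines when an ergodic quadratic control problem with stationary random coefficients reduces to a stationary one. The state equation is
\begin{equation}\label{state}
dX_t=(A_tX_t+B_tu_t+f_t)\,dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t)\,dW^i_t+\sigma_t\,dW^0_t ,
\end{equation}
and the running cost is $\ell_t(x,u)=\langle S_tx,x\rangle+|u|^2$. The processes $A,B,C^i,D^i$ and $S\ge0$ are bounded, stationary and adapted to $W=(W^1,\dots,W^d)$. The \emph{disturbance} $\varphi=(f,\sigma)$ is stationary, and may also depend on the independent scalar Brownian motion $W^0$. For $X_0=x$ we set
\[
J_\alpha(x,u)=\E\int_0^\infty e^{-2\alpha t}\ell_t(X_t,u_t)\,dt,\qquad
\overline J_\alpha(x)=\inf_uJ_\alpha(x,u),
\]
and the ergodic cost is $\widehat J(x,u)=\liminf_{\alpha\to0}2\alpha J_\alpha(x,u)$. The stationary problem is to minimize $J^\natural=\E\,\ell_0(X_0,u_0)$ over the stationary solutions $(X,u)$ of \eqref{state}.

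Following Tessitore \cite{Te} and their own work \cite{GM1}, Guatteri and Masiero \cite{GM2} proved, for $\sigma=0$ and bounded $f$, that
\begin{equation}\label{identity}
\lim_{\alpha\to0}2\alpha\overline J_\alpha(x)=\min_u\widehat J(x,u)=\min J^\natural .
\end{equation}
They assume that $S\ge\beta I$ for a constant $\beta>0$, and they impose the finite cost condition of \cite{GT}, with a uniformly bounded minimal solution of the backward stochastic Riccati equation. The recent theory of Lin and Touzi \cite{LT}, which covers nonstationary coefficients and additive noise, keeps both assumptions. Wu and Zhang \cite{WZ} treat random periodic coefficients under exponential mean square stabilizability. Degenerate and indefinite weights are treated in \cite{MWY}, for constant coefficients and within the class of stabilizing feedbacks. The two assumptions exclude simple models, such as a cost that sees only part of the state, or an unstable plant whose actuator is off whenever an Ornstein--Uhlenbeck process is negative.

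We remove both assumptions and find the exact range of validity of \eqref{identity}. Let $P^T$ solve the Riccati equation on $[0,T]$ with final value zero. Our main result, Theorem \ref{main}, says that \eqref{identity} holds with finite values for every bounded disturbance if and only if:
\begin{enumerate}
\item[(H1)] $P=\lim_{T\to\infty}P_0^T$ is integrable;
\item[(H2)] there is an integrable stationary weight $w$ such that every bounded drift $g$ of finite duration, adapted to $W$, can be answered from $X_0=0$ at total cost at most $\E\int_0^\infty w_t|g_t|^2dt$;
\item[(H3)] the free dynamics has a negative top Lyapunov exponent on the unobservable subspace.
\end{enumerate}
These conditions take the place of stabilizability and detectability. Condition (H3) concerns almost sure stability, although the costs are expectations.

Conditions (H1) and (H2) together are equivalent to the finiteness of the ergodic cost for all bounded disturbances. This gives an alternative that holds for every system of the above form, see Theorem \ref{alternative}. Either the ergodic cost is infinite for a residual set of disturbances, or the limit in \eqref{identity} exists for every disturbance and is the minimum of the stationary problem modulo the unobservable states. Finiteness for a single disturbance does not make the limit exist, by Example \ref{towers}. We prove the same results for disturbances in $L^p$, $2\le p\le\infty$, with $P$ and $w$ in $L^{p/(p-2)}$. For $S\ge\beta I$, the hypothesis of \cite{GM2} is exactly the case $p=2$.

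The central step is the necessity of (H2), Theorem \ref{necessity}. We encode an arbitrary nonstationary drift in the first Wiener chaos, with respect to $W^0$, of a bounded stationary one. Grothendieck's factorization theorem then produces the weight $w$. This weight bounds the cost of waiting for a time at which the stationary solution can be joined cheaply, and so replaces the uniform exponential decay used in \cite{GM2}.

Several tools come from elsewhere. The use of Gaussian signs is taken from the classical proof of the little Grothendieck theorem, see \cite{Pi}. Stationary programs and the Yosida--Hewitt decomposition are familiar in stochastic economic dynamics \cite{AE}. Proposition \ref{lift} adapts the series solution of \cite{Br}, the tempered estimates of \cite{Ar} and the converse theorem of \cite{BP}.

The necessity statements use the noise $W^0$, see Remark \ref{extra}. The sufficiency statements apply to the equation of \cite{GM2} as it stands. We construct an optimal control, but we do not claim a Riccati feedback formula for it in this generality.

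\section{The stationary problem with a degenerate cost}

Let $(\Omega,\F,\PP)$ be the canonical space of a two-sided Brownian motion $(W^0,W)$ in $\R^{1+d}$, with the shifts $(\theta_t\omega)(s)=\omega(t+s)-\omega(t)$. They preserve $\PP$, and $\theta_1$ is ergodic. The completed $\sigma$-fields generated by the increments up to time $t$ of $(W^0,W)$, of $W$ and of $W^0$ are denoted by $\F_t$, $\G_t$ and $\Hc_t$. We put $\G=\G_\infty$. Conditioning on $\G$ amounts to integrating out $W^0$.

A \emph{stationary process} is a process $Z_t=Z\circ\theta_t$, $t\in\R$, where $Z$ is $\F_0$-measurable. We identify it with $Z$ and use a progressive version. The following is our only standing assumption.

\begin{hypothesis}\label{standing}
The processes $A,C^i,S$, with values in $\R^{n\times n}$, and $B,D^i$, with values in $\R^{n\times k}$, are bounded, stationary and adapted to $(\G_t)$. The matrix $S$ is symmetric and nonnegative.
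\end{hypothesis}

We fix $p\in[2,\infty]$ and let $q$ be the exponent conjugate to $p/2$. Thus $q=1$ for $p=\infty$, and $q=\infty$ for $p=2$. Disturbances belong to the Banach space
\[
\D=L^p(\Omega,\F_0;\R^n\times\R^n),
\]
and initial states $x$ belong to $L^p(\Omega,\F_0;\R^n)$. A process is \emph{locally square integrable} if it is $(\F_t)$-progressive and lies in $L^2(\Omega\times(0,T))$ for all $T$. A \emph{control} is such a process with values in $\R^k$. The letter $c$ denotes constants that may change, $e_1,\dots,e_n$ is the standard basis, and matrices carry the operator norm.

Let $\Phi_t$ be the fundamental matrix of \eqref{state} with $u=0$ and $\varphi=0$, and let $\Phi(t,s)=\Phi_{t-s}\circ\theta_s$. It is invertible, and $\sup_{t\le T}|\Phi_t^{\pm1}|$ has all moments. For any finite $\F_0$-measurable $\xi$, and any locally square integrable $\psi$ in place of $\varphi$, the solution starting from $\xi$ is
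\[
X_t=\Phi_t\xi+\eta_t(u,\psi),
\]
where $\eta$ is linear. For some $\kappa>0$,
\begin{equation}\label{basic}
\E[|\Phi_t|^2\mid\F_0]\le ce^{\kappa t},\qquad
\E|\eta_t(u,\psi)|^2\le ce^{\kappa t}\,\E\int_0^t(|u_s|^2+|\psi_s|^2)\,ds .
\end{equation}
The \emph{unobservable subspace} is $\N=\ker G$, where
\[
G=\E\Big[\int_0^\infty e^{-(\kappa+1)t}\Phi_t^*S_t\Phi_t\,dt\Bigm|\F_0\Big].
\]
The matrix $G$ is bounded and $\G_0$-measurable. Let $\Pi$ be the orthogonal projection onto $\N$, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}\label{unobs}
Almost surely $\N\subset\ker S$ and, for each $t\ge0$, $\Phi_t\N=\N_t$. Every solution of \eqref{state} satisfies, for $s\ge0$,
\begin{equation}\label{obs}
\E\langle G_sX_s,X_s\rangle\le c\,\E|\varphi|^2+c\int_0^\infty e^{-t}\,\E\,\ell_{s+t}(X_{s+t},u_{s+t})\,dt .
\end{equation}
\end{lemma}

\begin{proof}
An $\F_0$-measurable $\xi$ belongs to $\N$ if and only if $S_t\Phi_t\xi=0$ for almost all $(t,\omega)$. The same criterion at time $t$ gives $\Phi_t\N\subset\N_t$. Equality follows, since $\dim\N$ and $\dim\N_t$ have the same law. Hence $S_t\N_t=0$ for almost every $t$, and $S\N=0$ by stationarity. For \eqref{obs} we may take $s=0$. Insert $\Phi_tX_0=X_t-\eta_t(u,\varphi)$ in the definition of $G$ and use \eqref{basic}.
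\end{proof}

By ergodicity $\dim\N$ is constant. By Kingman's theorem the limit
\[
\lambda=\lim_{m\to\infty}\frac1m\log|\Phi_m\Pi|
\]
exists almost surely and is deterministic. It is the top Lyapunov exponent of the unobservable dynamics. If $S$ is positive definite with positive probability, then $\N=\{0\}$ and $\lambda=-\infty$.

\begin{definition}
Let $(\xi,v)$ be $\F_0$-measurable with $J^\natural(\xi,v):=\E\,\ell_0(\xi,v)<\infty$. Let $X$ solve \eqref{state} with $X_0=\xi$ and $u_t=v\circ\theta_t$. We call $(\xi,v)$
\begin{enumerate}
\item[(i)] a \emph{stationary pair} if $X_t=\xi\circ\theta_t$ for all $t\ge0$;
\item[(ii)] a \emph{reduced pair} if $\Pi_t^\perp X_t=\xi\circ\theta_t$ for all $t\ge0$.
\end{enumerate}
The set of reduced pairs is $\U^\flat(\varphi)$, and $J^\flat(\varphi)$ is the infimum of $J^\natural$ on it, with $\inf\emptyset=\infty$.
\end{definition}

No moment of $\xi$ is required. By Lemma \ref{unobs}, a stationary pair $(\xi,v)$ has a \emph{reduction} $(\Pi^\perp\xi,v)\in\U^\flat(\varphi)$ with the same cost. When $S\ge\beta I$ the two notions coincide and $\xi$ is square integrable, as in \cite{GM2}.

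Let $\HH$ be the Hilbert space of $\F_0$-measurable pairs $z=(\xi,v)$ with $\xi\in\N^\perp$ and
\[
\|z\|^2_\HH=\E\langle G\xi,\xi\rangle+J^\natural(\xi,v)<\infty .
\]
Convergence in $\HH$ implies convergence in probability, because $G$ is positive definite on $\N^\perp$. Hence, for each $t$, the relation
\begin{equation}\label{relation}
\xi'\circ\theta_t=\Pi_t^\perp\big(\Phi_t\xi+\eta_t(u,\varphi)\big)
\end{equation}
between $(\xi,v),(\xi',v')\in\HH$, a control $u\in L^2(\Omega\times(0,t))$ and $\varphi\in L^2(\Omega,\F_0)$ defines a closed linear subspace. In particular, \eqref{relation} is preserved by Bochner integrals and by weak limits.

\begin{lemma}\label{minimizer}
If $J^\flat(\varphi)<\infty$, there is a unique optimal reduced pair $z(\varphi)$. It depends linearly on $\varphi$, and $\|z(\varphi)\|_\HH^2\le c(J^\flat(\varphi)+\E|\varphi|^2)$. The function $J^\flat$ is convex, even and lower semicontinuous on $\D$.
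\end{lemma}

\begin{proof}
Along a reduced pair $z$ the expected running cost is constant. So \eqref{obs} gives $\|z\|_\HH^2\le c(J^\natural(z)+\E|\varphi|^2)$. Thus $\U^\flat(\varphi)$ is a closed affine subspace of $\HH$, and $(J^\natural)^{1/2}$ is an equivalent Hilbert norm on its direction $\U^\flat(0)$. The minimizer therefore exists and is unique. It is characterized by orthogonality to $\U^\flat(0)$ for the bilinear form of $J^\natural$, so it is linear in $\varphi$. If $\varphi_j\to\varphi$ and $J^\flat(\varphi_j)\le M$, a weak limit point of $z(\varphi_j)$ belongs to $\U^\flat(\varphi)$ and has cost at most $M$.
\end{proof}

\begin{proposition}\label{lower}
For all $\varphi\in\D$ and all $x$, we have $\liminf_{\alpha\to0}2\alpha\overline J_\alpha(x)\ge J^\flat(\varphi)$.
\end{proposition}

\begin{proof}
Suppose that $2\alpha J_\alpha(x,u^\alpha)\to L<\infty$ along a sequence $\alpha\to0$, with $\alpha\le1/4$, and let $X^\alpha$ be the corresponding states. Put
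\[
z^\alpha(s)=(\Pi_s^\perp X^\alpha_s,u^\alpha_s)\circ\theta_{-s},\qquad
\bar z^\alpha(t)=\int_0^\infty2\alpha e^{-2\alpha s}z^\alpha(s+t)\,ds ,
\]
and denote their second components by $v^\alpha(s)$ and $\bar v^\alpha(t)$. By \eqref{obs}, the integrals $\int_0^\infty2\alpha e^{-2\alpha s}\|z^\alpha(s)\|_\HH^2ds$ are bounded. Along a subsequence, $\bar z^\alpha(0)$ therefore converges weakly to some $z=(\xi,v)$. Jensen's inequality gives $J^\natural(z)\le L$. Moreover,
\[
\bar z^\alpha(t)=e^{2\alpha t}\Big(\bar z^\alpha(0)-\int_0^t2\alpha e^{-2\alpha s}z^\alpha(s)\,ds\Big),
\]
and the last integral has norm at most $c\sqrt{\alpha t}$. So $\bar z^\alpha(t)-\bar z^\alpha(0)\to0$ in $\HH$, locally uniformly in $t$.

Fix $t$. Shifting the state equation on $[s,s+t]$ shows that, for almost every $s$, \eqref{relation} holds between $z^\alpha(s)$, $z^\alpha(s+t)$, the control $r\mapsto v^\alpha(s+r)\circ\theta_r$ and $\varphi$. After averaging in $s$, it holds between $\bar z^\alpha(0)$, $\bar z^\alpha(t)$, $r\mapsto\bar v^\alpha(r)\circ\theta_r$ and $\varphi$. Passing to the weak limit gives $z\in\U^\flat(\varphi)$.
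\end{proof}

The passage from reduced to stationary pairs is governed by the sign of $\lambda$.

\begin{proposition}\label{lift}
\begin{enumerate}
\item[(i)] If $\lambda<0$, every reduced pair is the reduction of exactly one stationary pair.
\item[(ii)] If each of the disturbances $(0,\Pi e_a)$, $a=1,\dots,n$, admits a stationary pair with $v=0$, then $\lambda<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\N\ne\{0\}$. We use the following standard fact. If $h$ is a finite random variable and $h\circ\theta_1-h$ is bounded above, or below, by an integrable variable, then $h\circ\theta_m/m\to0$ almost surely as $m\to\pm\infty$. Indeed, this ratio converges in $[-\infty,\infty]$ by Birkhoff's theorem, and it tends to zero in probability.

(i) Let $(\xi,v)$ be a reduced pair and write $\eta_1=\eta_1(v,\varphi)$. Since $|\xi\circ\theta_1|\le|\Phi_1||\xi|+|\eta_1|$, the fact applies to $\log(1+|\xi|)$. Hence
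\[
\zeta=\Phi_1\xi+\eta_1-\xi\circ\theta_1\in\N_1
\]
satisfies $\log^+|\zeta\circ\theta_m|=o(|m|)$. Choose $0<\gamma<-\lambda$ and put $K=\sup_{m\ge0}e^{\gamma m}|\Phi_m\Pi|$, the supremum being over integers. Then $1\le K<\infty$ and $K\le\max(1,e^\gamma|\Phi_1|\,K\circ\theta_1)$, so the fact applies to $\log K$ as well. The series
\[
\xi^\natural=\xi+\sum_{j\ge0}\Phi(0,-j)\,(\zeta\circ\theta_{-j-1})
\]
thus converges almost surely, since its terms are bounded by $e^{-\gamma j}(K\circ\theta_{-j})|\zeta\circ\theta_{-j-1}|$. Its sum is $\F_0$-measurable and satisfies
\begin{equation}\label{onestep}
\Pi^\perp\xi^\natural=\xi,\qquad \xi^\natural\circ\theta_1=\Phi_1\xi^\natural+\eta_1 .
\end{equation}
The difference $\Delta$ of two solutions of \eqref{onestep} lies in $\N$, and $\Delta\circ\theta_m=\Phi_m\Delta\to0$. So $\Delta=0$. Finally, let $X$ be the state starting from $\xi^\natural$. For every $t\ge0$ the variable $X_t\circ\theta_{-t}$ also solves \eqref{onestep}, and therefore equals $\xi^\natural$.

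(ii) The stationary state for $(0,\Pi e_a)$ satisfies
\[
X_m=\Phi_m\xi+\Phi_m\int_0^m\Phi_s^{-1}\Pi_se_a\,dW^0_s .
\]
Given $\G\vee\Hc_0$, this vector is Gaussian. The trace of its conditional covariance has the law of $I_m=\int_{-m}^0|\Phi(0,s)\Pi_se_a|^2ds$. Projecting on the direction of largest variance, we get
\[
\PP(|\xi|\le R)=\PP(|X_m|\le R)\le\E\min\big(1,R\sqrt{n/I_m}\big).
\]
Letting $m\to\infty$ and then $R\to\infty$ shows that $I_\infty<\infty$ almost surely. Hence
\[
\Gamma=\int_{-\infty}^0\Phi(0,s)\Pi_s\Phi(0,s)^*\,ds
\]
is a finite, positive definite operator on $\N$. The operator $\Gamma\circ\theta_1-\Phi_1\Gamma\Phi_1^*$ is positive definite on $\N_1$. So, if $\N$ and $\N_1$ are normed by the quadratic forms $\Gamma^{-1}$ and $\Gamma^{-1}\circ\theta_1$, the map $\Phi_1:\N\to\N_1$ has norm $\rho<1$ almost surely. It follows that
\[
|\Phi_m\Pi|\le|\Gamma\circ\theta_m|^{1/2}\,|\Gamma^{-1}|^{1/2}\prod_{j=0}^{m-1}\rho\circ\theta_j .
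\]
Since $m^{-1}\log|\Gamma\circ\theta_m|\to0$ in probability, we obtain $\lambda\le\E\log\rho<0$.
\end{proof}

\section{The finite cost conditions}

The Riccati equation of Bismut \cite{Bi} on $[0,T]$, with final value zero, is
\begin{gather*}
-dP=\Big[A^*P+PA+S+\sum_{i=1}^d\big(C^{i*}PC^i+C^{i*}Q^i+Q^iC^i\big)-\Lambda^*N\Lambda\Big]dt-\sum_{i=1}^dQ^i\,dW^i,\\
N=I+\sum_{i=1}^dD^{i*}PD^i,\qquad
\Lambda=-N^{-1}\Big(B^*P+\sum_{i=1}^dD^{i*}(PC^i+Q^i)\Big).
\end{gather*}
By Tang's theorem \cite{Ta}, it has a unique $(\G_t)$-adapted solution $(P^T,Q^T)$ with $P^T$ bounded and nonnegative and $Q^T$ square integrable. For $\varphi=0$, the least conditional cost on $[0,T]$ given $\F_0$ is $\langle P_0^Tx,x\rangle$, and it is attained by the feedback $u=\Lambda X$. Thus $P_0^T$ increases with $T$, and $P_t^T=P_0^{T-t}\circ\theta_t$. From now on $P$ denotes $\lim_{T\to\infty}P_0^T$, when this limit is finite.

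For a locally square integrable $\psi=(g,\varsigma)$, not necessarily stationary, let
\[
V_T(\psi)=\min_u\E\int_0^T\ell_t(\eta_t(u,\psi),u_t)\,dt,\qquad V(\psi)=\sup_TV_T(\psi).
\]
The minimizer is unique, and is a bounded linear function of $\psi\in L^2(\Omega\times(0,T))$. The seminorm $V_T^{1/2}$ is a Lipschitz function of the free response $\eta(0,\psi)\in L^2(\Omega\times(0,T))$. So $V$ is lower semicontinuous for local $L^2$ convergence. If $V(\psi)<\infty$, a weak limit point of the minimizers is a control with total cost $V(\psi)$ on $[0,\infty)$.

\begin{hypothesis}\label{finite}\
\begin{enumerate}
\item[(H1)] $\sup_T\|\tr P_0^T\|_{L^q}<\infty$. Equivalently, $P$ is finite and belongs to $L^q$.
\item[(H2)] There is a nonnegative $w\in L^q(\Omega,\G_0)$ such that
\[
V(g,0)\le\E\int_0^\infty w_t|g_t|^2\,dt
\]
for every bounded $(\G_t)$-progressive $g$ that vanishes outside a bounded interval.
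\end{enumerate}
\end{hypothesis}

We first show that these conditions are necessary. The next lemma extracts from a reduced pair a trajectory that starts at zero.

\begin{lemma}\label{chaos}
Let $\varphi=(f,\sigma)\in\D$, $\delta>0$ and $\Delta=W^0_\delta/\delta$. Put
\[
g^\delta_t=\E[\Delta f_t\mid\G]+\delta^{-1}\one_{[0,\delta]}(t)\,\E[\sigma_t\mid\G],\qquad t\ge0 .
\]
Then $V(g^\delta,0)\le J^\flat(\varphi)$.
\end{lemma}

\begin{proof}
For a locally square integrable $Z$ write $\widetilde Z_t=\E[\Delta Z_t\mid\G]$. This process is adapted to $(\G_t)$. If $Z$ is stationary, then
\begin{equation}\label{bessel}
\E\int_0^\infty|\widetilde Z_t|^2dt\le\E|Z_0|^2 .
\end{equation}
To see this, note that the variables $\sqrt\delta\,\Delta\circ\theta_{-j\delta}$, $j\ge0$, are orthonormal and independent of $\G$. Bessel's inequality, applied conditionally on $\G$, and stationarity give
\[
\delta\sum_{j\ge0}\E|\widetilde Z_{t+j\delta}|^2
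=\delta\sum_{j\ge0}\E\big|\E[(\Delta\circ\theta_{-j\delta})Z_t\mid\G]\big|^2\le\E|Z_0|^2 .
\]
Integrating over $t\in[0,\delta]$ gives \eqref{bessel}.

Let $(\xi,v)$ be a reduced pair, $\eta=\eta(v,\varphi)$ and $y=S^{1/2}\xi$. The variable
\[
y_t-S_t^{1/2}\eta_t=S_t^{1/2}\Phi_t\xi
\]
is square integrable and measurable with respect to $\G\vee\Hc_0$. The centred variable $\Delta$ is independent of this $\sigma$-field. Hence $\widetilde y=S^{1/2}\widetilde\eta$.

Now multiply the equation of $\eta$ by $\Delta$ and integrate out $W^0$. This operation commutes with the coefficients and with the integrals in $dt$ and $dW^i$. By It\^o's isometry in the filtration $(\G\vee\Hc_t)$, it sends $\int_0^t\sigma_s\,dW^0_s$ to $\delta^{-1}\int_0^{t\wedge\delta}\E[\sigma_s\mid\G]\,ds$. Therefore $\widetilde\eta=\eta(\widetilde v,(g^\delta,0))$. By \eqref{bessel} with $Z=(y,v)$, the total cost of $(\widetilde\eta,\widetilde v)$ is at most $J^\natural(\xi,v)$.
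\end{proof}

We need two classical results.
\begin{itemize}
\item \emph{Factorization.} If $\mathcal T$ is a bounded linear operator from real $L^p$, $2\le p\le\infty$, to a Hilbert space, there is a positive bounded linear functional $\mu$ on $L^{p/2}$ with $\|\mathcal Th\|^2\le\mu(h^2)$ for all $h$. For $p=\infty$ this is the little Grothendieck theorem \cite[Section 5]{Pi}. For $2<p<\infty$ it is Maurey's theorem \cite{Ma} applied to $\mathcal T^*$. For $p=2$ it is trivial.
\item \emph{Yosida--Hewitt decomposition} \cite{YH}. A positive linear functional on $L^\infty(\PP)$ has the form $h\mapsto\E[wh]+\mu_s(h)$, where $0\le w\in L^1$, $\mu_s$ is positive, and $\mu_s(\one_{E_m})=0$ for some events $E_m$ with $\PP(E_m)\to1$.
\end{itemize}

\begin{theorem}\label{necessity}
If $J^\flat$ is finite on a nonmeagre subset of $\D$, then $J^\flat(\varphi)\le c\|\varphi\|_\D^2$ on $\D$, and {\rm(H1)} and {\rm(H2)} hold.
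\end{theorem}

\begin{proof}
By Lemma \ref{minimizer} the sets $\{J^\flat\le m\}$ are closed, convex and symmetric. One of them has an interior point, and so contains a ball centred at zero. This gives the bound.

\emph{Proof of} (H1). Apply Lemma \ref{chaos} to $(0,\sigma)$, with $\sigma$ bounded and $\G_0$-measurable. The free response to $g^\delta$ is
\[
\Phi_t\,\delta^{-1}\int_0^{t\wedge\delta}\Phi_s^{-1}\sigma_s\,ds .
\]
As $\delta\to0$ it tends to $\Phi_t\sigma$ in $L^2(\Omega\times(0,T))$, because the shifts are strongly continuous on $L^r(\Omega)$ for $1\le r<\infty$. Hence
\[
\E\langle P_0^T\sigma,\sigma\rangle=\lim_{\delta\to0}V_T(g^\delta,0)\le c\|\sigma\|^2_{L^p}.
\]
Take $\sigma=\sqrt h\,e_a$, with $h\ge0$ bounded, and sum over $a$. We get $\E[h\tr P_0^T]\le c\|h\|_{L^{p/2}}$, and (H1) follows by duality.

\emph{Proof of} (H2). Let $(\xi,v)=z(f,0)$. The map $f\mapsto(S^{1/2}\xi,v)$ is linear and bounded from $L^p$ to $L^2$. Factorizing it on each coordinate of $f$, we find a positive bounded functional $\mu$ on $L^{p/2}(\Omega,\F_0)$ such that
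\begin{equation}\label{pietsch}
J^\flat(f,0)\le\mu(|f|^2).
\end{equation}
Let $g$ be as in (H2), extended by zero to negative times. Define
\[
Z=\int_{-\infty}^0 g_{-s}\circ\theta_s\,dW_s^0,\qquad
h^a=\int_0^\infty|g^a_t|^2\circ\theta_{-t}\,dt,\qquad h_g=\sum_{a=1}^nh^a .
\]
The integrands are $\G_0$-measurable. So $Z$ is $\F_0$-measurable and, given $\G$, its coordinate $Z^a$ is a centred Gaussian variable with bounded variance $h^a$. We take the bounded stationary drift
\[
f^a=\sqrt{\pi h^a/2}\;\operatorname{sign}Z^a,\qquad\text{for which}\quad |f|^2=\frac\pi2\,h_g .
\]
For a centred Gaussian pair $(\Delta,Y)$ with $\E Y^2=h$, linear regression gives $\sqrt{\pi h/2}\,\E[\Delta\operatorname{sign}Y]=\E[\Delta Y]$. Applying this conditionally on $\G$, we obtain
\[
\E[\Delta f_t\mid\G]=\E[\Delta Z_t\mid\G]=\frac1\delta\int_0^\delta g_{t-s}\circ\theta_s\,ds .
\]
As $\delta\to0$, the right side tends to $g$ in $L^2(\Omega\times(0,\infty))$. Lemma \ref{chaos}, the lower semicontinuity of $V$ and \eqref{pietsch} now give
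\begin{equation}\label{charge}
V(g,0)\le\frac\pi2\,\mu(h_g).
\end{equation}

If $p<\infty$, the restriction of $\frac\pi2\mu$ to $\G_0$-measurable functions has a density $w\in L^q(\Omega,\G_0)$. Since $\E[wh_g]=\E\int_0^\infty w_t|g_t|^2dt$, this proves (H2).

If $p=\infty$, take the Yosida--Hewitt decomposition of this restriction, with $E_m\in\G_0$. Put $g^m_t=(\one_{E_m}\circ\theta_t)\,g_t$. Then $h_{g^m}=\one_{E_m}h_g$, on which $\mu_s$ vanishes. So \eqref{charge} gives $V(g^m,0)\le\E[wh_g]$. Since $g^m\to g$ in $L^2$, lower semicontinuity again gives (H2).
\end{proof}

\begin{remark}\label{extra}
The theorem fails if one tests only drifts adapted to $W$. Consider $dX=(X+f)\,dt+u\,dW^1$ with $n=d=1$ and $S=1$. For every bounded stationary $f$ adapted to $W$, the process $X_t=-\E[\int_t^\infty e^{t-s}f_s\,ds\mid\G_t]$ and its martingale integrand form a stationary pair. For $f=0$, however, $\E X_t=e^tx$ under every control, so (H1) does not hold.
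\end{remark}

We turn to the consequences of Hypothesis \ref{finite}. Assume (H1). For $\varphi=0$ and $x=e_a$, take a weak limit point of the finite horizon optimal controls. Its expected total cost is at most $\E\langle Pe_a,e_a\rangle$. Its conditional total cost given $\F_0$ is at least $\langle Pe_a,e_a\rangle$, and hence equal to it. Let $\Psi$ and $U$ be the $(\G_t)$-adapted matrices whose columns are these states and controls. By the Cauchy--Schwarz inequality, every $\F_0$-measurable $\xi$ satisfies
\begin{equation}\label{kill}
\E\Big[\int_0^\infty\ell_t(\Psi_t\xi,U_t\xi)\,dt\Bigm|\F_0\Big]\le|\xi|^2\tr P .
\end{equation}

\begin{lemma}\label{extension}
Assume {\rm(H1)} and {\rm(H2)}. For every locally square integrable $(g,\varsigma)$,
\[
V(g,\varsigma)\le2\,\E\int_0^\infty\big(w_t|g_t|^2+|\varsigma_t|^2\tr P_t\big)\,dt .
\]
\end{lemma}

\begin{proof}
Fix $T$. By truncation we may assume that $g$ and $\varsigma$ are bounded. Since $V_T^{1/2}$ is a seminorm, it suffices to treat them separately, without the factor $2$.

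For $\varsigma$ we set
\[
X_t=\int_0^t(\Psi_{t-s}\circ\theta_s)\,\varsigma_s\,dW_s^0,\qquad
u_t=\int_0^t(U_{t-s}\circ\theta_s)\,\varsigma_s\,dW_s^0 ,
\]
where the integrals are taken in the filtration $(\G\vee\Hc_s)$. Both processes are adapted to $(\F_t)$. Integrations in $dW^0_s$ and in $dW^i_r$ commute on square integrable $(\G_r\vee\Hc_s)$-adapted integrands, as one checks on products and extends by isometry. Together with the stochastic Fubini theorem, this shows that $X=\eta(u,(0,\varsigma))$. It\^o's isometry and \eqref{kill} bound the cost on $[0,T]$ by $\E\int_0^T|\varsigma_s|^2\tr P_s\,ds$.

For $g$, fix $\delta>0$. Let $\mathsf E_j$ denote conditioning on $\G\vee\Hc_{j\delta}$ for $j\ge0$, and let $\mathsf E_{-1}=0$. On $[0,T]$ put
\[
\bar g_t=\mathsf E_{\lfloor t/\delta\rfloor}\,g_t,\qquad b^j=(\mathsf E_j-\mathsf E_{j-1})\bar g .
\]
Then $\bar g$ is the finite sum of the $b^j$. Each $b^j$ is bounded, vanishes before $j\delta$, and depends on $W^0$ only through $\Hc_{j\delta}$.

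Let $\mathcal K_j$ be the bounded linear operator that maps a $(\G_t)$-progressive drift on $[j\delta,T]$ to the optimal $(S^{1/2}X,u)$ with $X_{j\delta}=0$, extended by zero before $j\delta$. This pair is $(\G_t)$-progressive, because conditioning on $\G$ does not increase the cost. We apply $\mathcal K_j$ to $b^j$ with the path of $W^0$ frozen. The result is an $(\F_t)$-progressive response to $b^j$. By (H2), shifted to time $j\delta$, its squared $L^2$ norm is at most $\E\int_0^Tw_t|b_t^j|^2dt$.

Since $\mathcal K_j$ acts only on the variables $(t,W)$, it commutes with every $\mathsf E_i$. So the $\mathcal K_jb^j$ are mutually orthogonal. Since $w$ is $\G$-measurable, the $b^j$ are orthogonal for the weight $w$. Therefore
\[
V_T(\bar g,0)\le\sum_j\E\int_0^Tw_t|b^j_t|^2dt=\E\int_0^Tw_t|\bar g_t|^2dt\le\E\int_0^Tw_t|g_t|^2dt .
\]
Finally, $\bar g\to g$ in $L^2(\Omega\times(0,T))$ as $\delta\to0$, by continuity of the Brownian filtration.
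\end{proof}

The following criterion for Hypothesis \ref{finite} involves only a Riccati equation.

\begin{proposition}\label{criterion}
Let $S'$ be a weight as in Hypothesis \ref{standing}, with $S'\ge S$ and $S'\ge\beta I$ for some $\beta>0$. If its Riccati limit $P'$ belongs to $L^{2q}$, then {\rm(H1)} and {\rm(H2)} hold for $S$, with $w=4|P'|^2/\beta$.
\end{proposition}

\begin{proof}
By monotonicity in the weight we may assume $S=S'$. Then (H1) is clear. For the drift $g$, use the feedback $u=\Lambda X$ of horizon $T$, with $X_0=0$. The closed loop equation is linear and its coefficients are pathwise square integrable, so it has a continuous solution. Let $\tau\le T$ be a localizing time and $I_\tau=\E\int_0^\tau\ell_t(X_t,u_t)\,dt<\infty$. It\^o's formula for $\langle P^TX,X\rangle$ gives
\[
I_\tau\le2\,\E\int_0^\tau\langle P_t^Tg_t,X_t\rangle\,dt\le\Big(\E\int_0^Tw_t|g_t|^2dt\Big)^{1/2}I_\tau^{1/2}.
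\]
Letting $\tau\uparrow T$ proves (H2).
\end{proof}

\section{Ergodic control}

We now construct an optimal ergodic control. It waits for a time at which the stationary state and $P$ are both moderate, and then joins the stationary solution. The waiting time may have infinite mean. The next lemma shows that the disturbance received in the meantime can be answered at zero average cost.

\begin{lemma}\label{waiting}
Assume {\rm(H1)} and {\rm(H2)}. Let $\varphi\in\D$ and let $\chi$ be progressive with values in $\{0,1\}$. There is a control $u$ such that
\[
\E\int_0^T\ell_t(\eta_t(u,\chi\varphi),u_t)\,dt=O(T)\qquad(T\to\infty),
\]
with $o(T)$ in place of $O(T)$ if $\chi_t\to0$ in probability.
\end{lemma}

\begin{proof}
By H\"older's inequality, $\varrho=w|f|^2+|\sigma|^2\tr P$ is integrable. Let $I_j=[2^j-1,2^{j+1}-1)$ for $j\ge0$. Apply Lemma \ref{extension}, shifted to the left end of $I_j$, to $\one_{I_j}\chi\varphi$. We get a control $u^j$ that vanishes before $I_j$ and has total cost at most
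\[
c_j=2\,\E\int_{I_j}\chi_t\varrho_t\,dt .
\]
We have $c_j=O(2^j)$. If $\chi_t\to0$ in probability, then $c_j=o(2^j)$, because the $\varrho_t$ are uniformly integrable. The control $u=\sum_ju^j$ has cost at most $(\sum_{2^j\le T+1}\sqrt{c_j})^2$ on $[0,T]$.
\end{proof}

\begin{proposition}\label{upper}
Assume {\rm(H1)} and {\rm(H2)}, and let $\varphi\in\D$. Then $J^\flat(\varphi)<\infty$. If $(\xi,v)=z(\varphi)$, then for every $x$ there is a control $\widehat u$ whose state $\widehat X$, starting from $x$, satisfies
\begin{equation}\label{tracking}
\lim_{T\to\infty}\frac1T\,\E\int_0^T\ell_t(\widehat X_t-\xi_t,\widehat u_t-v_t)\,dt=0 .
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{waiting} with $\chi=1$, and an integration by parts in time, show that $2\alpha\overline J_\alpha(0)$ stays bounded as $\alpha\to0$. So $J^\flat(\varphi)<\infty$ by Proposition \ref{lower}.

Choose $K$ with $\PP(|\xi|+\tr P\le K)>0$. Let $\tau$ be the first integer $m\ge0$ with $|\xi_m|+\tr P_m\le K$. This stopping time is almost surely finite by ergodicity. We add four trajectories:
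\begin{enumerate}
\item the unforced pair $(\Psi x,Ux)$;
\item the pair of Lemma \ref{waiting} for $\chi_t=\one_{\{t<\tau\}}$;
\item the unforced pair $-\big((\Psi_{t-m}\circ\theta_m)\xi_m,\,(U_{t-m}\circ\theta_m)\xi_m\big)$, on $\{\tau=m\}$ and for $t\ge m$;
\item the solution that starts from $\xi_\tau$ at time $\tau$, with control $v_t$ and disturbance $\varphi$.
\end{enumerate}
The last two are set to zero before $\tau$, and their jumps at $\tau$ cancel. So the sum $(\widehat X,\widehat u)$ solves \eqref{state} with $\widehat X_0=x$.

By \eqref{kill}, the first trajectory has total cost at most $\E[|x|^2\tr P]<\infty$, and the third has total cost at most $K^3$. The second has cost $o(T)$ on $[0,T]$. The fourth equals $\one_{\{t\ge\tau\}}(\xi_t,v_t)$ up to a state in $\N_t$, which $\ell_t$ does not see. Finally, $\E[\one_{\{t<\tau\}}\ell_t(\xi_t,v_t)]\to0$ by uniform integrability. The triangle inequality gives \eqref{tracking}.
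\end{proof}

\begin{theorem}\label{alternative}
Assume Hypothesis \ref{standing}, and let $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] If {\rm(H1)} and {\rm(H2)} hold, then for all $\varphi\in\D$ and $x\in L^p(\Omega,\F_0;\R^n)$,
\[
\lim_{\alpha\to0}2\alpha\overline J_\alpha(x)=\min_u\widehat J(x,u)=J^\flat(\varphi)<\infty .
\]
Moreover, with $(\xi,v)=z(\varphi)$, a control satisfies $2\alpha J_\alpha(x,u)\to J^\flat(\varphi)$ if and only if
\begin{equation}\label{turnpike}
\lim_{\alpha\to0}2\alpha\,\E\int_0^\infty e^{-2\alpha t}\ell_t(X_t-\xi_t,u_t-v_t)\,dt=0 .
\end{equation}
\item[(ii)] Otherwise, there is a dense $G_\delta$ subset of $\D$ on which $J^\flat(\varphi)=\infty$ and $2\alpha\overline J_\alpha(x)\to\infty$ for every $x$.
\end{enumerate}
In particular, {\rm(H1)} and {\rm(H2)} hold if and only if $\inf_u\widehat J(0,u)<\infty$ for every $\varphi\in\D$.
\end{theorem}

\begin{proof}
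(i) By the triangle inequality, \eqref{turnpike} implies $2\alpha J_\alpha(x,u)\to J^\flat(\varphi)$. The control $\widehat u$ satisfies \eqref{turnpike}, since Ces\`aro convergence implies Abel convergence. Together with Proposition \ref{lower}, this proves the equalities.

Conversely, suppose that $2\alpha J_\alpha(x,u)\to J^\flat(\varphi)$. The parallelogram identity gives
\[
\E\int_0^\infty e^{-2\alpha t}\ell_t(X_t-\widehat X_t,u_t-\widehat u_t)\,dt\le2J_\alpha(x,u)+2J_\alpha(x,\widehat u)-4\overline J_\alpha(x).
\]
The right side is $o(1/\alpha)$, and \eqref{turnpike} follows.

(ii) The set $\{J^\flat<\infty\}$ is an $F_\sigma$ set by Lemma \ref{minimizer}, and it is meagre by Theorem \ref{necessity}. On its complement we apply Proposition \ref{lower}.
\end{proof}

We can now characterize the systems for which the ergodic and the stationary problem are equivalent. Recall that (H3) is the condition $\lambda<0$.

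\begin{theorem}\label{main}
Assume Hypothesis \ref{standing}, and let $2\le p\le\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\varphi$ in a nonmeagre subset of $\D$, some stationary pair has cost $\inf_u\widehat J(0,u)$.
\item[(b)] Conditions {\rm(H1)}, {\rm(H2)} and {\rm(H3)} hold.
\item[(c)] For every $\varphi\in\D$ there is a unique stationary pair $(\xi^\natural,v^\natural)$ of least cost, and for every $x\in L^p(\Omega,\F_0;\R^n)$
\[
\lim_{\alpha\to0}2\alpha\overline J_\alpha(x)=\min_u\widehat J(x,u)=J^\natural(\xi^\natural,v^\natural)<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). By Proposition \ref{lift}(i), reduction is a cost preserving bijection from stationary pairs to reduced pairs. So (c) follows from Lemma \ref{minimizer} and Theorem \ref{alternative}. Clearly (c) implies (a).

Assume (a). By Theorem \ref{necessity} and Lemma \ref{minimizer}, (H1) and (H2) hold, and $z(\varphi)=(\xi(\varphi),v(\varphi))$ is a bounded linear map from $\D$ to $\HH$. By Theorem \ref{alternative}, a stationary pair has cost $\inf_u\widehat J(0,u)$ exactly when its reduction is $z(\varphi)$.

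Give $L^0(\Omega,\F_0;\R^n)$ the topology of convergence in probability. The couples $(\xi',\varphi)$ with
\[
\Pi^\perp\xi'=\xi(\varphi),\qquad \xi'\circ\theta_t=\Phi_t\xi'+\eta_t(v(\varphi),\varphi)\quad\text{for all }t\ge0
\]
form a closed linear subspace of the complete metrizable vector space $L^0\times\D$. By (a), its projection to $\D$ has nonmeagre range. By Banach's open mapping theorem this projection is onto. Thus $z(\varphi)$ is the reduction of a stationary pair for every $\varphi$.

For $\varphi=(0,\Pi e_a)$ we have $\eta_t(0,\varphi)\in\N_t$, so that $z(\varphi)=(0,0)$. Proposition \ref{lift}(ii) now gives $\lambda<0$.
\end{proof}

\begin{corollary}
Assume Hypothesis \ref{standing}.
\begin{enumerate}
\item[(i)] If $S\ge\beta I$ with $\beta>0$ and $p=2$, then {\rm(c)} holds if and only if $P$ is bounded.
\item[(ii)] Suppose that the Riccati limit for the weight $S+I$ belongs to $L^{2q}$. Then the vanishing discount limit exists and is finite for every $\varphi\in\D$, and {\rm(c)} holds if and only if $\lambda<0$.
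\end{enumerate}
\end{corollary}

\begin{proof}
Combine the last two theorems with Proposition \ref{criterion}.
\end{proof}

Suppose that $\sigma=0$ and that $f$ is adapted to $W$, as in \cite{GM2}. Conditioning on $\G$ then maps controls to controls and reduced pairs to reduced pairs, without increasing their costs. So the conclusions of Theorem \ref{alternative}(i) and Theorem \ref{main}(c) hold with controls and stationary pairs adapted to $W$ alone.

\section{Examples}

In this section $n=k=d=1$ and $p=\infty$. We use the stationary Ornstein--Uhlenbeck process $Y_t=\sqrt2\int_{-\infty}^te^{s-t}dW_s$, and the time $R_t$ elapsed since its last zero. The arcsine law gives $\PP(R>r)=\frac2\pi\arcsin e^{-r}$. So the density of $R$ is comparable to $e^{-r}$ on $[1,\infty)$.

\begin{example}[Almost sure detectability]
Let $S=0$, and let $A$ and $C$ be constant. Then (H1) and (H2) hold with $P=w=0$, and $\lambda=A-C^2/2$. So (c) holds exactly when $A<C^2/2$, while mean square stability requires $A<-C^2/2$. Between these thresholds, the optimal stationary state for $\varphi=(0,1)$ has infinite variance.
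\end{example}

\begin{example}[An intermittent actuator]
Let $A\ge0$ be constant, $B_t=\one_{\{Y_t>0\}}$, $C=D=0$ and $S=1$. On $\{Y_0<0\}$, $P$ is at least the conditional mean of the time that $Y$ needs to reach zero. So $P$ is never bounded, and the results of \cite{GM2,LT} do not apply. We show that (c) holds exactly when $A<1/2$.

If $A\ge1/2$, then (H1) fails, because $\E P_0^T\ge\pi^{-1}\int_0^Te^{2At}\arcsin e^{-t}\,dt\to\infty$.

If $A<1/2$, use the feedback $u=-KBX$. It gives $P\le(1+K^2)\int_0^\infty(\mathcal T_t1)(Y_0)\,dt$, where $\mathcal T_t$ is the Feynman--Kac semigroup with generator $\partial_y^2-y\partial_y+2A-2K\one_{\{y>0\}}$. On the Gaussian $L^2$ space this semigroup is self-adjoint, with norm $e^{(2A-\nu_K)t}$, where $\nu_K$ is the lowest eigenvalue of $-\partial_y^2+y\partial_y+2K\one_{\{y>0\}}$. By the compact embedding of the Gaussian $H^1$ space, $\nu_K$ increases, as $K\to\infty$, to the first Dirichlet eigenvalue on $(-\infty,0)$. That eigenvalue is $1$, with eigenfunction $y$. So $P\in L^2$, and Proposition \ref{criterion} applies.
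\end{example}

\begin{example}[The role of (H2)]\label{towers}
Fix $\gamma\in\{3/2,3\}$. Let $L_1=100$, $L_{j+1}=L_j^7$ and $r_j=6L_j-\gamma\log L_j$. Define
\[
\mathsf a(r)=\begin{cases}0,&r\in[L_j,3L_j),\\ 1,&r\in[3L_j,r_j),\\ -20,&\text{otherwise},\end{cases}
\qquad
\mathsf b(r)=\begin{cases}1,&r\in[L_j,2L_j),\\ -1,&r\in[2L_j,3L_j),\\ 0,&\text{otherwise}.\end{cases}
\]
We take $A_t=\mathsf a(R_t)$, $B=C=D=0$ and $S=1$. For both values of $\gamma$ we shall see that $P$ is integrable and has no higher moment. For $\gamma=3$, statement (c) holds. For $\gamma=3/2$ and $\varphi=(\mathsf b(R),0)$ there is a square integrable stationary state, and yet
\begin{equation}\label{nolimit}
\liminf_{\alpha\to0}2\alpha\overline J_\alpha(0)<\infty=\limsup_{\alpha\to0}2\alpha\overline J_\alpha(0).
\end{equation}
In particular, (H1) and (H3) do not imply (H2).

\emph{Basic estimates.} Put $F(r)=\int_0^r\mathsf a$ and $M(r)=\exp(F(r)-\min_{[0,r]}F)$. One checks that $F(r)\le-r$. The function $\log M$ vanishes except on peaks. The $j$-th peak rises with slope $1$ on $[3L_j,r_j]$ and then falls with slope $-20$. Its contribution to $\E M(R)^2$ is comparable to $e^{2(r_j-3L_j)-r_j}=L_j^{-\gamma}$.

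Consider an excursion of $Y$ of length $l$ that ends at a time $t_0\le0$. For $s$ in this excursion, $F(r)\le-r$ gives $\Phi(0,s)\le M(l)e^{t_0}$. We compare $lM(l)^i$ with an integral over the last unit of time of the excursion, or over all of it if $l<1$. For $i=1,2$ this yields
\begin{equation}\label{excursions}
\int_{-\infty}^0\Phi(0,s)^i\,ds\le R\,M(R)^i+c\int_{-\infty}^0e^s(1+R_s)M(R_s)^i\,ds .
\end{equation}
Hence
\[
\E P=\E\int_{-\infty}^0\Phi(0,s)^2ds\le c+c\sum_jL_j^{1-\gamma}<\infty .
\]
The event $\{3L_j-1\le R\le3L_j\}$ has probability $O(e^{-3L_j})$. Counting only the times $t$ at which the same excursion has age in $[r_j-1,r_j]$, we see that the integral of $P$ over this event is at least $cL_j^{-\gamma}$. By H\"older's inequality, $P$ has no moment of order greater than one.

\emph{The case $\gamma=3$.} By \eqref{excursions}, $\int_{-\infty}^0\Phi(0,s)\,ds\in L^2$, since $\sum_jL_j^{2-\gamma}<\infty$. Together with $\E P<\infty$, this makes $\E|\eta_t(0,\varphi)|^2$ bounded in $t$ for every bounded $\varphi$. Theorems \ref{alternative} and \ref{main} give (c).

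\emph{The case $\gamma=3/2$.} Let $X=\eta(0,\varphi)$. Suppose that $r_j-\frac52L_j\le t\le r_j-2L_j-1$ and $R_t\in[r_j-1,r_j]$. Then $R_0=R_t-t\in[2L_j,\frac52L_j]$, and so $|X_t|\ge\frac12L_je^{r_j-3L_j-1}$. Thus $\E X_t^2\ge cL_j^{1/2}$ for all these $t$. Taking $\alpha=1/L_j$ proves the equality in \eqref{nolimit}.

For the inequality, let
\[
\xi^j=\int_{-\infty}^0\Phi(0,s)\,\mathsf b(R_s)\one_{\{R_s<L_{j+1}\}}\,ds .
\]
Each completed interval $[L_i,3L_i)$ of ages contributes zero to this integral, because there $F$ is constant and $\mathsf b$ has mean zero. So $|\xi^j|$ is bounded by the right side of \eqref{excursions} with $M$ replaced by $1$, which lies in $L^2$. Letting $j\to\infty$ gives the square integrable stationary state. Also $|\xi^j|\le cL_j$, since only excursions longer than one contribute, each at most $L_je^{t_0}$. Write
\[
X_t=\xi^j_t-\Phi_t\xi^j+X^j_t ,
\]
where $X^j$ is the response to the drift $\mathsf b(R)\one_{\{R\ge L_{j+1}\}}$. The Cauchy--Schwarz inequality and the argument for \eqref{excursions} give
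\[
\E|X_t^j|^2\le ct\,\E\big[(1+R)M(R)^2\one_{\{R\ge L_{j+1}-1\}}\big]\le ct\,L_{j+1}^{-1/2}.
\]
Therefore
\[
2\alpha\overline J_\alpha(0)\le c\big(1+\alpha L_j^2\,\E P+\alpha^{-1}L_j^{-7/2}\big),
\]
which stays bounded for $\alpha=L_j^{-3}$. This proves \eqref{nolimit}.
\end{example}

\end{document}
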